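\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bf\large\center}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Rp}{R^{\mathrm{pl}}}

\begin{document}
\title{\bf Closed forms and minimax rates for sharp bounds on treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Lu20} expressed the sharp bounds on the relative treatment effect by a short formula, which makes them easy to estimate. We ask which causal parameters have such a formula, and how well sharp bounds can be estimated in general. For every parameter $E[c\{Y(1),Y(0)\}]$ with a bounded score $c$, on any outcome space and at every sample size, we determine the minimax risk of estimating the sharp bound up to logarithmic factors. The risk depends on $c$ through one explicit sequence, and the plug-in estimator attains it up to such factors. For integer-valued scores, a formula with polynomially many terms exists if and only if the bound can be estimated uniformly consistently. With more than two arms, the plug-in estimator attains, up to logarithmic factors, every polynomial rate that any estimator attains.
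\end{abstract}

\section{Causal inference with ordinal and composite outcomes}

Let $Y(1)$ and $Y(0)$ be the potential outcomes of a unit. They take values in a set $\mathcal Y$, which may be an ordinal scale, a product of several scales, or any other set. Many causal parameters have the form
\[
\theta=E[c\{Y(1),Y(0)\}]
\]
for a bounded \emph{score} $c$. The indicator of $x>y$ gives the probability of benefit, and the sign of $x-y$ gives the relative treatment effect $\gamma=\pr\{Y(1)>Y(0)\}-\pr\{Y(1)<Y(0)\}$. A randomized experiment identifies only the distributions $p$ of $Y(1)$ and $q$ of $Y(0)$. The sharp upper bound on $\theta$ is the value of an optimal transport problem,
\[
U(p,q)=\max\Big\{\sum_{x,y}c(x,y)P_{xy}:\ P_{xy}\ge0,\ \sum_yP_{xy}=p(x),\ \sum_xP_{xy}=q(y)\Big\}.
\]
Changing the sign of $c$ gives the sharp lower bound, so we discuss only $U$.

For an outcome with $J$ ordered categories, \citet{Lu20} wrote the bound on $\gamma$ as a minimum of $J(J-1)/2$ linear functions of the marginals. Following \citet{BP97}, they preferred a formula to a numerical solution, partly for convenience of estimation and inference. Such formulas have been obtained for individual parameters \citep{FP10,Lu18,Gabriel24} or by symbolic computation for a fixed number of categories \citep{Sachs23}. This leaves two questions. Which parameters have short formulas? And what determines whether, and how accurately, a sharp bound can be estimated?

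The second question has been studied for particular classes of scores. \citet{Chizat20}, \citet{MNW24} and \citet{HSM24} bounded the error of the plug-in estimator under smoothness or entropy conditions. Lower bounds for all estimators are known for the total variation distance \citep{VV11,JHW18} and for Wasserstein and related costs on Euclidean spaces \citep{Liang19,NWR22,MNW24}. \citet{GGQ24} treated quadratic scores with several arms, and left the minimax rate for arbitrary scores as an open problem. To our knowledge, it has been open even for two arms. We solve it for two arms and all bounded scores, up to logarithmic factors, and show that for integer scores the two questions have the same answer.

Section \ref{sec:main} states the results for two arms, and Section \ref{sec:multi} allows any number of arms. Section \ref{sec:app} gives applications. All proofs are in the supporting information.

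\section{Main results: Minimax rates and closed forms}\label{sec:main}

\subsection{Notation}

We observe independent samples of size $n$ from $p$ and $q$, with empirical distributions $\hat p$ and $\hat q$. The minimax risk and the worst-case risk of the plug-in estimator are
\[
R_n=\inf_{\hat U}\sup_{p,q}E|\hat U-U(p,q)|,\qquad \Rp_n=\sup_{p,q}E|U(\hat p,\hat q)-U(p,q)|.
\]
The suprema are over all finitely supported distributions on $\mathcal Y$, with no limit on the size of the support. We call $c$ \emph{normalized} if $\inf c=0$ and $\sup c=1$. An affine change of scale normalizes any nonconstant bounded score.

We view $c$ as a table with rows $x$ and columns $y$. Rows $x_1,\dots,x_m$ and columns $y_1,\dots,y_m$ form a \emph{diagonal with gap} $g\ge0$ if there are numbers $a_i$ and $b_i$ such that
\begin{equation}\label{eq:diag}
c(x_i,y_i)=a_i+b_i,\qquad c(x_i,y_k)\le a_i+b_k-g\quad(i\ne k).
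\end{equation}
In words, once additive row and column effects are removed, each mismatch loses at least $g$. For a normalized score and $m\ge2$, let $g_m$ be the supremum of the gaps of diagonals of size $m$, and put $g_1=1$. The sequence $g_m$ is nonincreasing. Define
\[
\rho_n=\max_{1\le m\le n}g_m\sqrt{m/n}.
\]

For example, suppose that the rows are totally ordered and $c$ is nondecreasing in $x$. If $x_i\le x_k$ and $i\ne k$, then \eqref{eq:diag} gives $g\le a_k-a_i\le1$. Hence
\begin{equation}\label{eq:mono}
g_m\le1/(m-1),
\end{equation}
and $\rho_n$ has order $n^{-1/2}$. This covers $\gamma$. For the probability of no effect, with $c(x,y)=1\{x=y\}$ and $J$ categories, $\rho_n=\min(1,\sqrt{J/n})$.

\subsection{Main theorems, corollary and remarks}

Our main result is that $\rho_n$ is the minimax rate for every score, up to logarithmic factors.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ such that, for every set $\mathcal Y$, every normalized score and every $n\ge2$,
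\[
\frac{\rho_n}{C(\log n)^{6}}\ \le\ R_n\ \le\ \Rp_n\ \le\ C\rho_n(\log n)^{3/2}.
\]
\end{theorem}

The upper bound follows from standard empirical process theory, because $g_m$ controls the shattering dimension of the dual solutions. The lower bound is the main contribution. The losses in \eqref{eq:diag} may be unequal and far larger than $g$, so the lower bounds for total variation do not apply directly. We instead perturb the marginals of a diagonal at a fixed total variance. The perturbation has a large effect on $U$ when it is spread over the whole diagonal, and a small effect when it is concentrated on a few cells. We pass from one case to the other by halving the number of perturbed cells repeatedly. Each halving combines a step that the data can hardly detect with a step that hardly changes $U$.

\begin{corollary}
For every normalized score, $\Rp_n\le C(\log n)^{15/2}R_n$ with $C$ absolute. If $g_m=m^{-a+o(1)}$, then both risks are $n^{-\min(a,1/2)+o(1)}$.
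\end{corollary}

\begin{remark}
Some logarithmic factor is necessary. For the probability of no effect with $J=n$ we have $\rho_n=1$, whereas $R_n=O\{(\log n)^{-1/2}\}$ \citep{JHW18}. We do not claim that our powers of $\log n$ are optimal.
\end{remark}

We next consider closed forms. Scores that count benefit and harm take values in $\{0,\dots,r\}$ after a shift. For such a score, let $\kappa\in\{1,2,\dots,\infty\}$ be the supremum of the $m$ for which some rows and columns satisfy
\begin{equation}\label{eq:kappa}
c(x_1,y_1)=\dots=c(x_m,y_m)>c(x_i,y_k)\quad(i\ne k).
\end{equation}
Let $N(J)$ be the least number such that, on every sub-table with at most $J$ rows and $J$ columns, $U$ is a minimum of $N(J)$ affine functions of $(p,q)$.

\begin{theorem}\label{thm:form}
Let $c$ take values in $\{0,\dots,r\}$.

(a) If $\kappa<\infty$, put $d=\kappa(r+1)(r+2)/2$. On any finite sub-table,
\begin{equation}\label{eq:formula}
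U(p,q)=\min_u\Big[\sum_xp(x)u(x)+\sum_yq(y)\max_x\{c(x,y)-u(x)\}\Big],
\end{equation}
where $u$ ranges over the functions $u(x)=\max_{i\le d}\{c(x,y_i)-t_i\}$ with columns $y_i$ and $t_i\in\{0,\dots,r\}$. Thus $N(J)\le\{(r+1)J\}^d$. Moreover, $\Rp_n\le Cr^{3/2}\sqrt{\kappa/n}$ with $C$ absolute.

(b) If $\kappa=\infty$, then $N(J)\ge2^{J-2}$ for all $J\ge2$, and $R_n\ge1/2$ for all $n$.
\end{theorem}

\begin{remark}
For integer scores, four properties are therefore equivalent: $\kappa<\infty$, polynomial growth of $N(J)$, $R_n\to0$, and $\Rp_n=O(n^{-1/2})$. The relative treatment effect has $\kappa=1$. For scores in $\{0,1\}$, the count of terms is a version of the known bound on the number of maximal independent sets in graphs without large induced matchings \citep{FHT93}.
\end{remark}

\section{Estimation with several arms}\label{sec:multi}

With $K$ arms, the score is a function on $\mathcal Y^K$, and $U$ is the maximum of $E[c\{Y(1),\dots,Y(K)\}]$ given the $K$ marginals. Define $R_n$ and $\Rp_n$ as before, with $n$ observations in each arm.

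\begin{theorem}\label{thm:multi}
There is a constant $C_K$, depending only on $K$, such that for every normalized score and every $n\ge2$,
\[
\Rp_n\le C_K(\log n)^4\max_{1\le k\le n}R_k\sqrt{k/n}.
\]
In particular, if $R_n=O(n^{-a})$ with $a\le1/2$, then $\Rp_n=O\{n^{-a}(\log n)^4\}$.
\end{theorem}

This is weaker than Theorem \ref{thm:rate} in two ways. It does not express the rate in terms of $c$, and it compares $\Rp_n$ with the minimax risk at all sample sizes up to $n$. It does show that the minimax exponent of any score can be found by analyzing the plug-in estimator alone.

\section{Applications}\label{sec:app}

\subsection{Margins and censoring}

Suppose that the outcome under arm $z$ is an interval $[A_z,B_z]$, and that one outcome beats another if it lies entirely above it. This covers a margin of clinical relevance, and also comparisons of recorded survival times that may be censored. Two wins $x_1\succ y_1$ and $x_2\succ y_2$ force $x_1\succ y_2$ or $x_2\succ y_1$, and likewise for losses. So $\kappa=1$, and the bound on the probability of winning minus that of losing is estimable at rate $n^{-1/2}$. Its closed form is
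\begin{align}
\gamma_U=\min_{a\le b,\ t}\big\{&\pr(A_1>b)+\pr(A_1>a\text{ or }B_1\ge t)\nonumber\\
&+\pr(B_0<a)+\pr(B_0<b\text{ or }A_0<t)\big\}-1.\label{eq:interval}
\end{align}
When the intervals are points of an ordinal scale, the terms with $a=j-1$ and $b=t=j+m-1$ are the $\delta_{jm}$ of \citet{Lu20}.

\subsection{Hierarchical outcomes}

Let the outcome have a continuous first component and an ordinal second component with $J$ levels. The first decides the comparison if the difference exceeds a margin $\varepsilon$, and otherwise the second decides \citep{Buyse10}. Score wins, ties and losses as $1$, $0$ and $-1$.

If $\varepsilon=0$, the order is total and $\kappa=1$. If $\varepsilon>0$, take $0<t_1<\dots<t_J<\varepsilon$, $x_i=(t_i,J-i)$ and $y_i=(t_i+\varepsilon,J-i)$. Then $x_i$ ties with $y_i$ and loses to every other $y_k$, so $\kappa\ge J$. Applying \eqref{eq:mono} to the rows that share a second component gives $g_m\le2J/m$. Thus any positive margin changes the minimax rate from $n^{-1/2}$ to $\min(1,\sqrt{J/n})$, up to logarithms. If the second component is also continuous, the sharp upper bound has neither a formula with polynomially many terms nor a uniformly consistent estimator.

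\subsection{Metric outcomes}

Let $c=1-\mathrm{dist}$ on any metric space of diameter one. Adding the inequalities in \eqref{eq:diag} for $(i,k)$ and $(k,i)$ gives $g\le\mathrm{dist}(x_i,x_k)$. Taking $y_i=x_i$ shows that $g_m$ is the supremum, over sets of $m$ points, of their minimum distance. Theorem \ref{thm:rate} therefore gives the minimax rate for the Wasserstein-1 distance on every bounded metric space, up to logarithms. On a cube of dimension $d\ge3$ it is $n^{-1/d}$, in agreement with \citet{NWR22}.

\newpage
\setcounter{equation}{0}\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supporting Information}\end{center}

\section{Overview and notation}

Section \ref{s:lem} gives four lemmas, and Sections \ref{s:rate}--\ref{s:multi} prove the three theorems. The use of priors with matching moments goes back to \citet{LNS99}, and matching by rare heavy atoms appears in \citet{RRSS09}.

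Scores are normalized except in Section \ref{s:form}. The letter $C$ denotes absolute constants that may change from line to line; in Section \ref{s:multi} they may depend on $K$. The $\epsilon_i$ are independent fair signs, and $\lambda^\pm=\max(\pm\lambda,0)$. Fix $n\ge2$ and put
\[
\ell=\log n,\qquad L=\lceil2\log_2n\rceil,\qquad \Gamma=\sqrt n\rho_n=\max_{m\le n}g_m\sqrt m\ge1 .
\]

We extend $U$ homogeneously to nonnegative marginals of equal mass. By linear programming duality, on a finite table $U(p,q)$ is the minimum of $\langle u,p\rangle+\langle v,q\rangle$ subject to $u(x)+v(y)\ge c(x,y)$. We may take
\begin{equation}\label{s:dual}
\min_yv(y)=0,\qquad u(x)=\max_y\{c(x,y)-v(y)\}.
\end{equation}
Let $\mathcal U$ be the class of all functions $u$ of this form, over all finite sets of columns. They take values in $[0,1]$, and
\begin{equation}\label{s:lip}
|U(p,q)-U(p',q)|\le\sup_{u\in\mathcal U}|\langle u,p-p'\rangle| .
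\end{equation}

\section{Lemmas and their proofs}\label{s:lem}

\subsection{Lemma \ref{l:prior} and its proof}

\begin{lemma}\label{l:prior}
(a) If two priors on the marginals give laws of the data at total variation distance $\tau$, then the prior means of $U$ differ by at most $2R_n+\tau$.

(b) For all $k\ge1$, $R_k\ge1/(C\sqrt k)$, where $C$ depends only on the number of arms.
\end{lemma}

\begin{proof}
(a) We may restrict estimators to $[0,1]$. The two means of an estimator differ by at most $\tau$, and each is within the maximal risk of the corresponding mean of $U$.

(b) With $K$ arms, some two cells differ in only one coordinate and have scores at least $1/(2K)$ apart. Let that coordinate take its two values with probabilities $s$ and $1-s$, and let the others be constant. Then $U$ is affine in $s$, with slope at least $1/(2K)$ in absolute value. The usual minimax bound for a binomial proportion applies.
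\end{proof}

\subsection{Lemma \ref{l:rad} and its proof}

A function class \emph{$t$-shatters} $x_1,\dots,x_m$ if there are levels $h_i$ such that, for each index set $I$, some member $u$ has $u(x_i)\ge h_i+t$ for $i\in I$ and $u(x_i)\le h_i$ otherwise. Let $\mathrm{vc}(t)$ be the largest such $m$. \citet[Theorem 1]{MV03} showed that, for a class bounded by one and any probability measure $\mu$, the covering number in $L_2(\mu)$ at radius $t\in(0,1)$ is at most $(2/t)^{C\,\mathrm{vc}(t/C)}$.

\begin{lemma}\label{l:rad}
There is $T=C\Gamma\ell^{3/2}$ such that, for any $k\le n$ rows $x_i$ and any $z\in\mathbb R^k$,
\[
E\sup_{u\in\mathcal U}\Big|\sum_i\epsilon_iz_iu(x_i)\Big|\le T\|z\|_2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\mathcal U$ $t$-shatters $x_1,\dots,x_m$, with $m\le k$. For $I=\{i\}$, take a column $y_i$ that attains the maximum in \eqref{s:dual} at $x_i$, and let $v_i$ be the value of $v$ there. Then
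\[
c(x_i,y_i)\ge h_i+t+v_i,\qquad c(x_j,y_i)\le h_j+v_i\quad(j\ne i).
\]
With $a_i=h_i+t$ and $b_i=c(x_i,y_i)-a_i\ge v_i$, this is a diagonal with gap $t$. So $t\le g_m\le\Gamma/\sqrt m$, and on the given rows $\mathrm{vc}(t)\le\Gamma^2/t^2$.

Take $\|z\|_2=1$ and let $\mu$ put mass $z_i^2$ on $x_i$. The process is sub-Gaussian for the $L_2(\mu)$ distance. Replacing $u$ by a function within distance $n^{-1/2}$ changes it by at most one, by the Cauchy--Schwarz inequality. Dudley's chaining bound \citep[Chapter 8]{V18} therefore bounds the expectation by
\[
C+C\int_{n^{-1/2}/2}^1\frac\Gamma t\sqrt{\log(2/t)}\,dt\le C\Gamma\ell^{3/2}.\qedhere
\]
\end{proof}

\subsection{Lemma \ref{l:mom} and its proof}

\begin{lemma}\label{l:mom}
Let $A\ge8$ be an integer and $w_i=1+Ai^2$ for $i=0,\dots,L$.

(a) There are numbers $\lambda_i$ with $\sum_{i=0}^L\lambda_iw_i^k=2^k$ for $k=0,\dots,L$, such that
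\[
1-2/A\le\lambda_0\le1-1/A,\qquad|\lambda_i|\le2/(Ai^2)\quad(i\ge1).
\]

(b) Let $Z_0=1$, and let $Z_1$ equal $0$ or $\sqrt2$ with equal probabilities. There are random variables $Z_0',Z_1'\in[0,\sqrt{w_L}]$ with $E(Z_s-Z_s')^2\le6/A$ for $s=0,1$, and $E(Z_0')^{2k}=E(Z_1')^{2k}$ for $k=1,\dots,L+1$.
\end{lemma}

\begin{proof}
(a) Use the coefficients of Lagrange interpolation at the point $2$. Then $\lambda_0=\prod_{k=1}^L\{1-1/(Ak^2)\}$, which lies in the stated range. For $i\ge1$,
\[
|\lambda_i|\le\frac1{Ai^2}\prod_{1\le k\le L,\ k\ne i}\frac{k^2}{|k^2-i^2|}=\frac1{Ai^2}\,\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{Ai^2}.
\]

(b) Let $Z_0'=\sqrt{w_i}$ with probability $\lambda_i^+/w_i$ for $i\ge0$, and $Z_0'=0$ otherwise. Let $Z_1'=\sqrt{w_i}$ on disjoint parts of the event $\{Z_1=0\}$ with probabilities $\lambda_i^-/w_i$, and $Z_1'=Z_1$ otherwise. Both are well defined because $\sum_{i\ge1}|\lambda_i|/w_i\le3/A^2\le1/A$. The moments of order $2k$ differ by $\sum_i\lambda_iw_i^{k-1}-2^{k-1}=0$. Each mean squared distance is at most $1-\lambda_0+\sum_{i\ge1}|\lambda_i|\le6/A$.
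\end{proof}

\subsection{Lemma \ref{l:ex} and its proof}

The last lemma is an exchange inequality. It uses the path decompositions familiar from sensitivity analysis of network flows \citep{GV85}.

\begin{lemma}\label{l:ex}
In a finite transportation problem, fix all margins except those of two rows $x_\pm$ and two columns $y_\pm$. Let $f(a,z)$ be the minimum cost when $x_\pm$ have masses $a\pm z$ and $y_\pm$ both have mass $a$. For $|z|\le a\le a'$,
\[
f(a,z)+f(a'-|z|,0)\le f(a',z)+f(a-|z|,0).
\]
\end{lemma}

\begin{proof}
By symmetry take $z\ge0$, and put $t=a'-a$. Let $P^1$ and $P^2$ be optimal tables for $(a',z)$ and $(a-z,0)$. View $P^1-P^2$ as a flow, with positive entries directed from row to column and negative entries from column to row. Its only sources are $x_+$ and $x_-$, with supplies $t+2z$ and $t$. Its only sinks are $y_\pm$, each with demand $t+z$. Decompose it into directed cycles and directed paths from sources to sinks.

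Let the paths from $x_-$ deliver $\phi_\pm$ to $y_\pm$, so that $\phi_++\phi_-=t$. The paths from $x_+$ then deliver $t+z-\phi_\pm$. Let $D$ consist of all the paths from $x_-$, together with portions of those from $x_+$ that deliver $t-\phi_\pm$. The margins of $D$ equal $t$ at $x_\pm$ and $y_\pm$, and zero elsewhere. Every entry of $P^1-D$ and $P^2+D$ lies between the corresponding entries of $P^1$ and $P^2$. These two tables are therefore feasible for $(a,z)$ and $(a'-z,0)$, and their total cost equals that of $P^1$ and $P^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{s:rate}

\subsection{Step 1: Proving the upper bound}

By \eqref{s:lip}, symmetrization and Lemma \ref{l:rad}, $E|U(\hat p,\hat q)-U(p,\hat q)|\le2T/\sqrt n$. Transposing $c$ leaves $g_m$ unchanged, so the same bound holds for $E|U(p,\hat q)-U(p,q)|$. Hence $\Rp_n\le C\rho_n\ell^{3/2}$.

\subsection{Step 2: Proving the lower bound}

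Choose $m\le n$ with $g_m\sqrt m=\Gamma$. If $m=1$, Lemma \ref{l:prior}(b) suffices. Otherwise put $M=\lfloor m/2\rfloor$ and $g=g_m/2$, so that $g\sqrt M\ge\Gamma/4$. Take a diagonal of size $2M$ with gap $g$. Its rows are distinct, and so are its columns, because $g>0$. Group its cells in pairs $(x_{i+},y_{i+})$ and $(x_{i-},y_{i-})$, for $i=1,\dots,M$.

\subsubsection{Construction of the priors}

For $\pi,\xi\in\mathbb R^M$ with $|\xi_i|\le\pi_i$, give the rows $x_{i\pm}$ masses $\pi_i\pm\xi_i$, and the columns $y_{i\pm}$ mass $\pi_i$. Write $U(\pi,\xi)$ for the bound at these marginals, whose total mass is $2|\pi|=2\sum_i\pi_i$. Let $W(\pi,\xi)$ be the minimum transportation cost when each cell costs its slack $a+b-c$ in \eqref{eq:diag}. Then $W$ is convex, and $W+U$ is linear in $(\pi,\xi)$.

The slack is zero on the diagonal, so $W$ is nonincreasing in each $\pi_i$. Off the diagonal it lies in $[g,2]$, because the slacks of two opposite cells sum to at most $2$. The least possible mass off the diagonal is $\|\xi\|_1$. Therefore
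\begin{equation}\label{s:l1}
g\|\xi\|_1\le W(\pi,\xi)\le2\|\xi\|_1 .
\end{equation}
Put $\|\xi\|_*=\sup_{u\in\mathcal U}|\sum_i\xi_i\{u(x_{i+})-u(x_{i-})\}|$. By \eqref{s:lip} and Lemma \ref{l:rad},
\begin{equation}\label{s:star}
|U(\pi,\xi)-U(\pi,\xi')|\le\|\xi-\xi'\|_*,\qquad E\|\zeta\|_*\le2T(E\|\zeta\|_2^2)^{1/2},
\end{equation}
where $\zeta$ is any random vector whose law is invariant under sign changes of its coordinates.

Let $A\ge8$ be an integer to be chosen, with $w_L$ as in Lemma \ref{l:mom}. Define
\[
h=\lceil\log_2M\rceil+1,\qquad\sigma^2=\frac M{nw_L}\le\frac1A,\qquad s_j=\sigma2^{j/2}.
\]
Give the pairs independent \emph{levels} $H_i$ with $\pr(H_i=j)=2^{-j-1}$ for $j\ge0$, and set $\pi_i=2^{\min(H_i,h)}$. Then $|\pi|\ge M$ and $E|\pi|=M(h/2+1)$. For $j=1,\dots,h$, define
\[
e_j=EW(\pi,\xi)\quad\text{for}\quad\xi_i=s_j\epsilon_i1\{H_i=j\}.
\]
By \eqref{s:l1},
\begin{equation}\label{s:ends}
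e_1\ge g\sigma M/4,\qquad e_h\le\sigma M2^{-h/2}\le\sigma\sqrt M .
\end{equation}
For $j<h$, define $e_j'$ like $e_j$, except that each pair at level $j$ is perturbed only with probability $1/2$, independently, and then by $s_{j+1}\epsilon_i$. We bound $e_j-e_j'$ and $e_j'-e_{j+1}$ in turn.

\subsubsection{Thinning the perturbation}

Let $\xi_i=s_j\epsilon_iZ^{(i)}1\{H_i=j\}$, where the $Z^{(i)}$ are independent copies of one of the four variables in Lemma \ref{l:mom}(b). The choices $Z_0$ and $Z_1$ give $e_j$ and $e_j'$. In all four cases $E(\xi\mid H)=0$, so differences of $EW$ equal differences of $EU$ up to sign. Also,
\begin{equation}\label{s:hide}
(\xi_i/\pi_i)^2\le M/(n\pi_i)\le1 .
\end{equation}
Since $s_j^2\,\pr(H_i=j)=\sigma^2/2$, \eqref{s:star} shows that replacing $Z_s$ by $Z_s'$ changes $EU$ by at most $CT\sigma\sqrt{M/A}$.

To compare $Z_0'$ with $Z_1'$, condition on $H$ and divide the marginals by $2|\pi|$. Each treated observation consists of a pair index $i$ and a sign. The laws of the control sample and of the pair indices do not depend on $\xi$, so condition on these too. Pair $i$ then contributes $N_i$ signs, which given $\xi$ are independent with mean $\beta_i=\xi_i/\pi_i$. Different pairs are independent under either prior.

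Relative to fair signs $\omega_k$, the signs of pair $i$ have density $E\prod_k(1+\beta_i\omega_k)$. Let $\Delta_k$ be the difference between the two prior values of $E\beta_i^k$. It vanishes for $k<2L+4$. Expanding the product into orthonormal monomials shows that the squared $L_2$ distance between the two densities is $\sum_k\binom{N_i}k\Delta_k^2$. Now $N_i$ is binomial, so
\[
E\binom{N_i}k\le\frac{(n\pi_i/|\pi|)^k}{k!}\le\frac{(n\pi_i/M)^k}{k!}.
\]
By \eqref{s:hide}, the expected total variation distance for pair $i$ is at most $(\sum_{k\ge2L+4}1/k!)^{1/2}\le2^{-L}\le n^{-2}$. The two laws of the data are therefore within distance $1/n$.

By Lemma \ref{l:prior}, the conditional means of $U(\pi,\xi)$ differ by at most $2|\pi|(2R_n+1/n)\le C|\pi|R_n$. Averaging over $H$ gives
\begin{equation}\label{s:thin}
e_j-e_j'\le CMhR_n+CT\sigma\sqrt{M/A}.
\end{equation}

\subsubsection{Moving the perturbation to the next level}

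For $t\in[0,1]$, perturb each pair independently by $s_{j+1}\epsilon_i$, with probability $(1-t)/2$ at level $j$ and with probability $t$ at level $j+1$. Leave the other levels unperturbed. Let $\varphi(t)=EW(\pi,\xi)$, so that $\varphi(0)=e_j'$ and $\varphi(1)=e_{j+1}$. For every $t$ we have $E\|\xi\|_2^2=M\sigma^2/2$.

Write $f_i(a,z)$ for $W$ as a function of $(\pi_i,\xi_i)$, with the other pairs held at their random values. Put $a=2^j$ and $z_i=s_{j+1}\epsilon_i$. Then $|z_i|\le a/2$, because $\sigma\le1/2$ and $j\ge1$. Differentiating the product law of the pairs gives
\[
-\varphi'(t)=\frac1{4a}\sum_iE\big\{f_i(a,z_i)-f_i(a,0)-f_i(2a,z_i)+f_i(2a,0)\big\}.
\]
Let $d_i\ge0$ be minus the right derivative of $f_i(\cdot,0)$ at $a/2$. By Lemma \ref{l:ex}, the expression in braces is at most
\[
\{f_i(a-|z_i|,0)-f_i(a,0)\}+\{f_i(2a,0)-f_i(2a-|z_i|,0)\}\le s_{j+1}d_i,
\]
where the last step holds because $f_i(\cdot,0)$ is convex and nonincreasing.

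The variable $d_i$ depends only on the other pairs. It is thus independent of the event $H_i=j-1$, which has probability $1/a$ and on which $(\pi_i,\xi_i)=(a/2,0)$. So $Ed_i=2E(\pi_id_i1\{H_i=j-1\})$, and
\begin{equation}\label{s:der}
-\varphi'(t)\le\frac{s_{j+1}}{2a}\,E\sum_{i:H_i=j-1}\pi_id_i .
\end{equation}

To bound this sum, take a dual optimum $(u,v)$ for $U(\pi,\xi)$ with $u\in\mathcal U$, and put
\[
D_i=\sum_\pm\{u(x_{i\pm})+v(y_{i\pm})-c(x_{i\pm},y_{i\pm})\}\ge0 .
\]
By weak duality, raising $\pi_i$ by $\varepsilon$ lowers $W$ by at most $\varepsilon D_i$. Hence $d_i\le D_i$ when $H_i=j-1$. The diagonal coupling is optimal when $\xi=0$, so
\[
\sum_i\pi_iD_i=U(\pi,\xi)-U(\pi,0)-\sum_i\xi_i\{u(x_{i+})-u(x_{i-})\}\le2\|\xi\|_* .
\]
Insert this in \eqref{s:der}, and use \eqref{s:star} and $s_{j+1}/a\le\sigma\le A^{-1/2}$. Integrating over $t$ gives
\begin{equation}\label{s:move}
e_j'-e_{j+1}\le CT\sigma\sqrt{M/A}.
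\end{equation}

\subsubsection{Combining the bounds}

Sum \eqref{s:thin} and \eqref{s:move} over $j=1,\dots,h-1$, apply \eqref{s:ends}, and divide by $\sigma\sqrt M=M/\sqrt{nw_L}$. Since $h\le C\ell$ and $T=C\Gamma\ell^{3/2}$, we obtain
\[
\Gamma\le C_0\big(1+\ell^2\sqrt{nw_L}\,R_n+\ell^{5/2}A^{-1/2}\,\Gamma\big),
\]
where $C_0$ is absolute and does not depend on $A$. Take $A=\max(8,\lceil4C_0^2\ell^5\rceil)$. The last term then contributes at most $\Gamma/2$, and $w_L\le C\ell^7$. Lemma \ref{l:prior}(b) absorbs the first term into the second. Thus $\Gamma\le C\ell^{11/2}\sqrt n\,R_n$, which completes the proof. \qed

\section{Proofs of Theorem \ref{thm:form} and formula \eqref{eq:interval}}\label{s:form}

\subsection{Proof of part (a)}

The transportation constraints are totally unimodular, so there is an integer dual optimum of the form \eqref{s:dual}. Then $0\le u\le r$. Replacing $v$ by $\min(v,r)$ preserves \eqref{s:dual} and optimality.

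Choose a minimal set of columns over which the maximum in \eqref{s:dual} is attained for every row. By minimality, each column $y$ in this set is the only one in the set to attain the maximum at some row $x_y$. Columns with the same pair $(u(x_y),v(y))$ satisfy \eqref{eq:kappa} with these rows, so there are at most $\kappa$ of them. Each pair consists of two nonnegative integers with sum at most $r$. Hence the set has at most $d$ columns, and the optimal $u$ appears in \eqref{eq:formula}. Every term there is an upper bound by weak duality, which proves \eqref{eq:formula}.

Now fix $j\in\{1,\dots,r\}$, and consider the sets $\{x:u(x)\ge j\}$ for all $u$ of the form \eqref{s:dual} with integer $v$. If they shatter $x_1,\dots,x_m$, the singletons give columns $y_i$ and integers $v_i\ge0$ such that
\[
c(x_i,y_i)\ge j+v_i>c(x_k,y_i)\quad(k\ne i).
\]
Grouping by the value of $c(x_i,y_i)$ shows that $m\le r\kappa$. Over a class of sets with Vapnik--Chervonenkis dimension $m$, the expected uniform deviation of $\hat p$ from $p$ is at most $C\sqrt{m/n}$ \citep[Chapter 8]{V18}. Since $u=\sum_j1\{u\ge j\}$, applying \eqref{s:lip} with these $u$ to each arm gives the risk bound. \qed

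\subsection{Proof of part (b)}

By Ramsey's theorem, for each $J$ there is a $J\times J$ table satisfying \eqref{eq:kappa} that is constant above the diagonal and constant below it. Call the values on, above and below the diagonal $\alpha$, $\beta$ and $\beta'$. Reversing the indices if necessary, $\alpha>\beta\ge\beta'$. For an index set $I$ that contains $1$ but not $J$, let
\[
v(y_i)=(\alpha-\beta)1\{i\in I\},\qquad u(x_i)=\alpha-v(y_i).
\]
This pair is dual feasible. Equality holds on the diagonal, at $(1,k)$ for $k\notin I$, and at $(i,J)$ for $i\in I$. These cells connect all rows and columns, so the marginals of the positive tables on them form a relatively open set. There $U=\langle u,p\rangle+\langle v,q\rangle$. Every representation of $U$ as a finite minimum must therefore contain these $2^{J-2}$ distinct affine functions.

For the risk, let $q$ be uniform on the $y_i$. If $p$ is uniform on the $x_i$, then $U=\alpha$. If $p$ is instead the empirical distribution of $M$ uniform draws from the $x_i$, then $U\le\alpha-1+M/J$. The two laws of the data are within total variation distance $n^2/M$, which bounds the chance of sampling some draw twice. As in Lemma \ref{l:prior}(a), $2R_n\ge1-M/J-rn^2/M$. Let $J\to\infty$ and then $M\to\infty$. \qed

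\subsection{Proof of formula \eqref{eq:interval}}

We have $\gamma=Ec-1$ for $c(x,y)=1\{A_x>B_y\}+1\{B_x\ge A_y\}$. For $a\le b$, let
\[
\tilde u(x)=1\{A_x>b\}+1\{A_x>a\text{ or }B_x\ge t\},\quad \tilde v(y)=1\{B_y<a\}+1\{B_y<b\text{ or }A_y<t\}.
\]
If $\tilde v(y)=0$, then $B_y\ge b$ and $A_y\ge t$, so $c\le\tilde u$. If $\tilde v(y)=1$, then $B_y\ge a$, so $c=2$ implies $\tilde u\ge1$. Hence the pair is dual feasible.

Conversely, take an integer optimum $(u,v)$ of the form \eqref{s:dual}. Let $b$ and $t$ be the minima of $B_y$ and $A_y$ over $\{v=0\}$, and let $a$ be the minimum of $B_y$ over $\{v\le1\}$. Then $\tilde u=u$ and $\tilde v\le v$, so the bound is attained. \qed

\section{Proof of Theorem \ref{thm:multi}}\label{s:multi}

For a finitely supported measure $\mu$ on $\mathcal Y^K$ with mass $|\mu|$, let $U(\mu)$ be the bound at its marginals. This function is concave and homogeneous, hence superadditive, and $0\le U(\mu)\le|\mu|$. Let $P$ be the product of the true marginals. Let $\Pi(t)$ be a Poisson process with intensity $tP$; different occurrences in a sum are independent. Define
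\[
b(t)=tU(P)-EU\{\Pi(t)\}\in[0,t],\qquad G(t)=\sup_{0<s\le t}\frac{b(s)}{\sqrt s},\qquad Q=\max_{k\le n}\sqrt kR_k .
\]
By Lemma \ref{l:prior}(b), $Q\ge1/C$. We use Lemma \ref{l:mom}(a) with $A=L^4$.

\subsection{Step 1: Constructing two priors}

Fix $t\le n$ and define $m$ by $t=m\sum_i\lambda_i^+/w_i$, so that $1-2/A\le t/m\le1$. Let
\[
\mu_0=\sum_{i\ge0}w_i\Pi(m\lambda_i^+/w_i^2),\qquad\mu_1=2\Pi(m/4)+\sum_{i\ge1}w_i\Pi(m\lambda_i^-/w_i^2)+t'P,
\]
where $t'=t-m/2-m\sum_i\lambda_i^-/w_i\ge0$. Both have mean $tP$. By Lemma \ref{l:mom}(a), $|\mu_0|$ and $|\mu_1|$ have the same cumulants up to order $L+2$. Their variance is $m\sum_i\lambda_i^+\le3t$.

For an integer $w$, the average of $w$ independent copies of $w\Pi(s)$ has the law of $\Pi(ws)$. Jensen's inequality, applied to each summand of $\mu_0$ in turn, gives $EU(\mu_0)\le tU(P)-b(t)$. Superadditivity gives
\[
EU(\mu_1)\ge tU(P)-2b(m/4)-\sum_{i\ge1}w_ib(m\lambda_i^-/w_i^2)\ge tU(P)-\sqrt m\Big(1+\sum_{i\ge1}\sqrt{\lambda_i^-}\Big)G(t/2).
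\]
The last sum is at most $\sqrt2(1+\log L)/L^2$. Therefore
\begin{equation}\label{s:rec}
b(t)\le(1+C/L)\sqrt t\,G(t/2)+|EU(\mu_0)-EU(\mu_1)|.
\end{equation}

\subsection{Step 2: Comparing the priors}

Suppose that $k=\lfloor t/(2Kw_L)\rfloor\ge1$. Given $\mu=\mu_0$ or $\mu_1$, observe a Poisson process with intensity $\mu/w_L$. Classifying the atoms by their numbers of observations shows that the data have the law of $\sum_{j\ge1}j\,\Pi(\Lambda_j)$, where
\[
\sum_j\Lambda_j(z^j-1)=\sum_{i\ge1}\frac{\chi_i}{w_L^i}\frac{(z-1)^i}{i!}
\]
and $\chi_i$ is the $i$th cumulant of $|\mu|$. We have $0\le\chi_i/w_L^i\le3t$. So the total variation distance between the two laws of the data is at most
\[
\sum_j|\Lambda_j^{(0)}-\Lambda_j^{(1)}|\le3t\sum_{i>L+2}2^i/i!\le Cn2^{-L}\le C/n .
\]

The number of observations has mean $t/w_L\ge2Kk$ and variance at most $4t/w_L$. By Chebyshev's inequality it is at least $Kk$, except with probability $C/k$. In that case choose $K$ disjoint groups of $k$ observations at random, and keep coordinate $s$ in group $s$. Given $\mu$, these are independent samples of size $k$ from the marginals of $\bar\mu=\mu/|\mu|$. Set $\bar\mu=P$ if $\mu=0$. The argument of Lemma \ref{l:prior}(a) gives
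\[
|EU(\bar\mu_0)-EU(\bar\mu_1)|\le2R_k+C/k+C/n\le CQ/\sqrt k .
\]
Also $|EU(\mu)-tEU(\bar\mu)|\le\sqrt{3t}$. Hence the last term of \eqref{s:rec} is at most $CQ\sqrt{w_Lt}$. If $k=0$, the same bound holds for $b(t)$ itself, because $b(t)\le t<2Kw_L$.

\subsection{Step 3: Bounding the risk}

We have shown that $G(t)\le(1+C/L)G(t/2)+CQ\sqrt{w_L}$ for all $t\le n$. Iterate $L$ times, and use $G(1)\le1$ and $w_L=1+L^6$. This gives $G(n)\le CL^4Q$.

Let $\beta_k=U(P)-EU(\hat P_k)$, where $\hat P_k$ is the empirical distribution of $k$ draws from $P$. Since $P$ is a product, $U(\hat P_n)$ has the law of the plug-in estimator. By concavity, $\beta_k$ is nonnegative and nonincreasing. If $N$ is Poisson with mean $n/2$, then
\[
b(n/2)=E(N\beta_N)\ge\beta_n\,(n/2)\,\pr(N\le n-1)\ge n\beta_n/4 .
\]
So the bias is at most $CL^4Q/\sqrt n$. Changing one observation changes the plug-in estimator by at most $1/n$, so its variance is at most $K/n$ by the Efron--Stein inequality. Hence $\Rp_n\le CL^4Q/\sqrt n$, which completes the proof. \qed

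\end{document}
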